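# The Implicit Bias of Unbounded-Below Losses: Neural Collapse at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) on logistic loss selects classifiers of large margin. Song and Kim recently proposed replacing this loss by the linear loss or by other unbounded-below losses $\ell_\beta$, $0\le\beta<1$, which produce neural collapse (NC) early in training. They conjectured a tradeoff between speed and stability within this family. In this work, we identify what these losses select in normalized networks. Consider GD with any fixed step size $\eta$, any initialization, no weight decay, and a summable random perturbation. For batch-normalized networks of any depth with a smooth leaky last activation, we prove that almost surely either the network degenerates or it converges in direction to a collapsed network. The limit is a KKT point of norm minimization over the collapsed networks at which GD is linearly stable, and the sharpness converges to $2/\eta$. The tradeoff becomes an asymptotic identity: with $q=\frac{1-\beta}{1+\beta}$, the loss is of order $-t^q$, and the squared angles through which any neuron turns sum to $(q+o(1))\log t$. For two-layer networks trained with linear loss on affinely independent inputs, degeneration cannot occur, and every neuron converges up to sign to the minimum-norm interpolant. Without the perturbation, the same characterization holds for almost every initialization whenever the direction converges to a regular collapsed network.

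## 1. Introduction

A classification loss decides which of many interpolating networks training returns. For logistic loss this choice is well understood. Soudry et al. [23] proved convergence to the max-margin direction for linear models. Lyu and Li [15] and Ji and Telgarsky [12] showed that gradient flow on homogeneous networks, once it fits the data, converges in direction to a KKT point of the margin problem. Trained networks also exhibit *neural collapse* [19]. It has been derived from the training dynamics for regularized networks with a linear head [11, 26] and, in a directional form, for orthogonally separable data [18].

Song and Kim [22] proposed training with the linear loss $\ell(u)=-u$, which is the unhinged loss of [24] up to a constant, and with a family of unbounded-below losses containing it. Their experiments on batch-normalized networks show fast collapse accompanied by instabilities. Their theory treats gradient flow, for unconstrained features and for two-layer networks on orthogonally separable data. Two questions remain. Which network do these losses select, if not the one of maximum margin? And is instability the price of speed, as they conjecture?

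In this paper, we answer both questions for normalized networks with a trained output scale. The two answers have a common cause. These losses make the gradient of the normalized weights grow without bound, so every fixed step size is eventually too large. The weights oscillate, which increases their norm and restores stability. The oscillation never ends, and it moves the network along the set of collapsed solutions to a stationary point of sharpness.

The closest earlier work is that of Lyu, Li and Arora [16], who introduced the notion of sharpness that appears here. They showed that GD *with weight decay* approximately follows a sharpness-reduction flow. Their theorem starts near a manifold of minimizers, takes the product of step size and weight decay to be small, covers a bounded interval of flow time, and assumes a simple top Hessian eigenvalue. Related flows were proposed by Damian et al. [9] and Cohen et al. [7], and studied further in [2, 3]; see also [17]. Our theorem describes the limit $t\to\infty$ of a single run, with fixed step size, from an arbitrary starting point. In our networks the top eigenvalue at that limit is never simple.

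### 1.1. Our Contribution

- In Section 3, we introduce the optimization problem that replaces margin maximization for unbounded-below losses.
- In Section 4, we prove convergence to a KKT point of this problem on every non-degenerating run, together with an exact form of the speed–stability tradeoff. We deduce NC and its averaged rate for deep networks, and an unconditional theorem for two-layer networks.
- In Section 5, we characterize the limits of unperturbed GD and state what remains open.

## 2. Background of Neural Collapse and the Edge of Stability

We consider $n\ge4$ examples $(x_i,y_i)$ with $y_i\in\{\pm1\}$ and classes of equal size. Let $h_i\in\mathbb R^k$ be the last-layer features, $\mu_\pm$ their class means and $\mu_G$ their global mean. Let $v$ be the classifier, and put

$$\Sigma_W=\frac1n\sum_i(h_i-\mu_{y_i})(h_i-\mu_{y_i})^\top,\qquad \Sigma_B=\frac14(\mu_+-\mu_-)(\mu_+-\mu_-)^\top .$$

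For two classes the simplex condition NC2 is automatic, and neural collapse consists of two properties:

- **(NC1) Variability collapse:** $\Sigma_W\to0$.
- **(NC3) Self-duality:** the angle between $v$ and $\mu_+-\mu_-$ tends to $0$.

The *sharpness* is the top eigenvalue of the Hessian of the loss. GD with step size $\eta$ is linearly unstable at a minimizer of sharpness above $2/\eta$. It is at the *edge of stability* when the sharpness stays near this value [6].

## 3. Unbounded-Below Losses on Normalized Networks

The losses of [22] are

$$\ell_\beta(u)=\begin{cases}-u,&u\le0,\\[2pt] -\dfrac{(1+u)^{1-\beta}-1}{1-\beta},&u\ge0,\end{cases}\qquad 0\le\beta<1,$$

and $\ell_0$ is the linear loss. We consider networks $\gamma\,\phi(x;w)$ with a trained scale $\gamma\in\mathbb R$ and normalized weights $w\in\mathbb R^D$, meaning that $\phi(x;cw)=\phi(x;w)$ for $c>0$. Write $\theta=(w,\gamma)$, $\hat w=w/\|w\|$, $m_i(w)=y_i\phi(x_i;w)$, and

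$$\mathcal L(\theta)=\frac1n\sum_i\ell_\beta(\gamma\, m_i(w)),\qquad f(w)=-\frac1{(1-\beta)n}\sum_i m_i(w)^{1-\beta},\qquad H=\nabla^2f .$$

A *block* is a group of coordinates of $w$ that can be rescaled separately without changing $\phi$. The incoming weights of a batch-normalized neuron form a block, and so does $w$ itself.

Starting from any $\theta_1$ with $w_1\ne0$, we run

$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)+\zeta_t. \tag{1}$$

The $\zeta_t$ are independent and uniform on the ball of radius $\varepsilon t^{-A}$. The constants $A\ge3$ and $0<\varepsilon\le\|w_1\|/4$ are arbitrary, so the total perturbation can be as small as desired. Where $\mathcal L$ is not differentiable, we set the gradient to zero.

**A growing scale acts as weight decay.** Put

$$\Lambda_t=\eta\gamma_t^{1-\beta},\qquad \omega_t=w_t/\sqrt{\Lambda_t},\qquad \tau_t=\tfrac12\log\Lambda_t,\qquad \Delta_t=\tau_{t+1}-\tau_t .$$

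For $\beta>0$, let $f_\gamma$ be $f$ with $m_i$ replaced by $m_i+1/\gamma$. For $\beta=0$, let $f_\gamma=f$. When the scale is positive, and the margins too if $\beta>0$, the update of $w$ reads

$$\omega_{t+1}=e^{-\Delta_t}\big(\omega_t-\nabla f_{\gamma_t}(\omega_t)\big)+\zeta_t^{w}/\sqrt{\Lambda_{t+1}}. \tag{2}$$

This is GD with unit step size and weight decay $\Delta_t$. It is the equivalence of Li and Arora [14], read in reverse. We will see that $\Delta_t\to0$ while $\sum_t\Delta_t=\infty$.

**The selection problem.** Fix an open cone $\Omega$ of regular parameters. Define the set of second-order stationary points and its stable part by

$$\Gamma=\{w\in\Omega:\nabla f(w)=0,\ H(w)\succeq0\},\qquad \mathcal K=\{w\in\Gamma:H(w)\preceq2I\}.$$

For the networks of Section 4.2, $\Gamma$ is a set of collapsed networks. The role of the margin problem is played by

$$\min\ \tfrac12\|w\|^2\quad\text{subject to}\quad w\in\Gamma,\ \ H(w)\preceq2I. \tag{3}$$

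A point $w\in\mathcal K$ is a *KKT point* if there is a matrix $Z\succeq0$ with

$$H(w)Z=2Z,\qquad w+\nabla\langle H(w),Z\rangle\ \perp\ T_w\Gamma. \tag{4}$$

Since $H(cw)=H(w)/c^2$, problem (3) amounts to minimizing the spherical sharpness $\lambda_{\max}(H(\hat w))$ of [16] over $\Gamma$.

## 4. Theoretical Analysis of the Implicit Bias

### 4.1. General Normalized Networks

We first state the result under two assumptions, which we then verify for batch-normalized networks.

**Assumption 1 (Regularity)** *The $m_i$ are real analytic on an open cone of full measure that contains $\Omega$. If $\beta>0$, all $m_i$ are positive on $\Omega$.*

**Assumption 2 (Nondegenerate Minimizers)** *$\Gamma$ is a smooth submanifold on which $f<0$, $H\neq0$ and $\ker H=T\Gamma$. If $\beta>0$, then $m_1=\dots=m_n$ on $\Gamma$. If $\beta=0$, the first sentence also holds for the network $-\phi$, and $f\ne0$ at every critical point in $\Omega$.*

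Strict saddles are allowed, in any number. Let $\mathcal E$ be the event that the run *does not degenerate*: some compact subset of $\Omega$ contains $\hat w_t$ for all large $t$. For $\beta=0$ the scale may tend to $-\infty$. In that case we replace $(\phi,\gamma)$ by $(-\phi,-\gamma)$, which leaves the network unchanged.

**Theorem 3 (Implicit Bias of Unbounded-Below Losses)** *Suppose that Assumptions 1 and 2 hold, and let $q=\frac{1-\beta}{1+\beta}$. For every $\eta>0$ and every initialization, the following hold almost surely on $\mathcal E$.*

- *(Convergence) $\gamma_t/t^{1/(1+\beta)}$ has a positive limit, and $\omega_t$ converges to a point $\bar w\in\mathcal K$.*
- *(Selection) $\bar w$ is a KKT point of (3).*
- *(Edge of stability) $\lambda_{\max}(\nabla^2\mathcal L(\theta_t))\to2/\eta$.*
- *(Speed–stability identity) $-\mathcal L(\theta_t)=\Theta(t^q)$, and every block $B$ with $\bar w^B\ne0$ satisfies*

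$$\sum_{s\le t}\angle\big(w^B_s,w^B_{s+1}\big)^2=(1+o(1))\log|\mathcal L(\theta_t)|=(q+o(1))\log t. \tag{5}$$

The proof is in Appendix A. Identity (5) is a precise form of the tradeoff conjectured in [22]. Increasing $\beta$ reduces the accumulated oscillation exactly as much as it reduces the growth exponent of the loss. The constant does not depend on the data, the architecture or the step size, so a smaller step cannot remove the oscillation. Identity (5) also agrees with the equilibrium angular speed found under weight decay by Wan et al. [25], evaluated at the decay rate $q/(2t)$.

### 4.2. NC on Deep Batch-Normalized Networks

Let $g(x;\psi)$ be any backbone that is scale-invariant in $\psi$ and analytic on an open cone of full measure. An example is a stack of linear, batch normalization and ReLU layers of any depth and width. Here batch normalization (BN) subtracts the mean and divides by the standard deviation over the training set. For $k\ge2$, define

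$$z_j=\mathrm{BN}\big(\langle w^{(j)},g\rangle\big),\qquad h=(\sigma(z_1),\dots,\sigma(z_k)),\qquad \phi=\Big\langle\frac v{\|v\|},\,h-\mu_G\Big\rangle .$$

The output layer thus uses the weight normalization and mean subtraction of [21], with a trained magnitude $\gamma$. All of $w=(\psi,w^{(1)},\dots,w^{(k)},v)$ is trained. We assume that the last activation is analytic and satisfies

$$1\le\sigma'\le3,\qquad (1+|z|)\,|\sigma''(z)|<1. \tag{6}$$

The identity and the smooth leaky ReLU $z+2\log(1+e^z)$ are examples.

On the training set, each $z_j$ lies on the sphere $\mathbb S\subset\mathbb R^n$ of vectors with mean $0$ and variance $1$. Let $\Omega$ be the set of parameters at which:

- the network is analytic, $v\neq0$, and all batch variances are positive;
- the map $w\mapsto(z_1,\dots,z_k)\in\mathbb S^k$ has surjective differential, as it does whenever the $g(x_i;\psi)$ are affinely independent;
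- all $m_i$ are positive, if $\beta>0$.

**Theorem 4 (Neural Collapse in Deep Networks)** *These networks satisfy Assumptions 1 and 2 for every $0\le\beta<1$, with*

$$\Gamma=\big\{w\in\Omega:\ z_j=s_jy\ \text{ and }\ v/\|v\|=s/\sqrt k\ \text{ for some } s\in\{\pm1\}^k\big\}.$$

*Almost surely on $\mathcal E$, the conclusions of Theorem 3 hold, and so do the following.*

- *(Collapse) NC1 and NC3 hold.*
- *(Rate) $\sum_{s\le t}\operatorname{tr}\Sigma_W(w_s)=\Theta(\log t)$.*
- *(Multiplicity) The eigenvalue $2$ of $H(\bar w)$ has multiplicity at least $k$.*
- *(Preceding layer) If $\beta=0$, the covariances $\Sigma_W',\Sigma_B'$ of the limiting backbone features satisfy $\lambda_{\max}(\Sigma'_W)/\operatorname{tr}\Sigma'_B\le4\sqrt k\,\min_j\|\bar w^{(j)}\|^2$.*

The last item shows that the objective of (3) bounds the within-class variability one layer before the collapsed one. If $\sigma$ is the ReLU, both assumptions hold after shrinking $\Omega$ to a neighborhood of the displayed set (Appendix B.1). Theorem 3 then applies to the ReLU runs that collapse without degenerating.

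### 4.3. NC on Two-Layer Networks

With one hidden layer and linear loss, no condition on the run is needed. Consider $\sum_{j\le k}\gamma^{(j)}\sigma(z_j(x))$, where $z_j=\mathrm{BN}(\langle w^{(j)},x\rangle)$, the output weights $\gamma^{(j)}$ are free, and $\sigma$ satisfies (6). Let the inputs be affinely independent, with mean $\bar x$, and let $P$ project onto the span of the $x_i-\bar x$. Let $w^*$ be the minimum-norm solution of $\langle w,x_i-\bar x\rangle=y_i$ for all $i$. Each neuron is perturbed as in (1), with $0<\varepsilon\le\min_j\|Pw^{(j)}_1\|/4$.

**Theorem 5 (Unconditional Convergence on Two-Layer Networks)** *Under linear loss, for every width, step size and such initialization, there are almost surely signs $s_j$ with*

$$\frac{\gamma^{(j)}_t}t\to s_j\,\eta\,\frac{\sigma(1)-\sigma(-1)}2,\qquad z_j(x)\to s_j\langle w^*,x-\bar x\rangle\quad\text{for every input }x .$$

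*NC1 and NC3 hold, $\sum_{s\le t}\operatorname{tr}\Sigma_W(w_s)=\Theta(\log t)$, and the squared angles of every neuron sum to $(1+o(1))\log t$.*

Each neuron therefore forgets its initialization up to a sign, on test inputs as well. Gradient flow cannot do this, because it conserves both $\|Pw^{(j)}\|$ and $(I-P)w^{(j)}$. The same minimum-norm solution was identified in [16] for batch-normalized linear regression with weight decay.

This forgetting has a cost. For $k=1$, $\sigma(z)=z$ and logistic loss, Cao et al. [5] proved that GD with small step size and initialization collapses at the summable rate $\exp(-\Omega(\log^2t))$. In the long run, linear loss thus collapses more slowly. This does not conflict with the early acceleration observed in [22].

## 5. Discussion: Towards Unperturbed Gradient Descent

The perturbation keeps an unstable mode from remaining exponentially small and then returning as a late spike, an effect studied in [10]. It is not the source of the implicit bias.

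**Theorem 6 (Limits of Unperturbed GD)** *Suppose that Assumptions 1 and 2 hold, fix $\eta>0$, and set $\zeta_t=0$. For Lebesgue-almost every initialization, if $\hat w_t$ converges to a point of $\Gamma$, then all conclusions of Theorem 3 hold.*

The proof is in Appendix C. Three limitations remain. First, we do not prove that unperturbed GD converges in direction. Second, for deep networks we do not rule out degeneration, such as a loss of rank or a neuron whose share of the norm vanishes. We show only that strict local minimizers of (3) trap late runs with high probability (Appendix A.4). Third, the analysis lets the norms and the output scale grow, so it does not cover the variant in [22] that holds them fixed.

## 6. Conclusion

We characterized the implicit bias of the linear loss and its unbounded-below relatives in normalized networks. Unless the network degenerates, these losses hold GD at the edge of stability at every step size, and they select a collapsed network that is stationary for spherical sharpness. The accumulated oscillation of each neuron is asymptotically the logarithm of the magnitude of the loss. In this setting, instability is both the price of speed and the mechanism that selects the solution.

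## Appendix A. Proof of Results in Section 4.1

The proof of Theorem 3 has four parts.

- **(Escape)** The iterates cannot linger where GD is linearly unstable.
- **(Entry)** The norm grows at most polynomially, so the direction often lingers. This brings $\omega_t$ arbitrarily close to $\mathcal K$.
- **(Energy inequality)** Near $\mathcal K$, a gradient step almost decreases a modified distance to every nearby stable point.
- **(Asymptotic analysis)** The iterates follow a descent curve of the norm on $\mathcal K$ with summable errors, and this curve has finite length.

### A.1. Escape from Unstable Regions

Let $\kappa=1/100$, $\rho_t=t^{-\kappa}$ and

$$B_t=\{(w,\gamma):\|w-w_t\|\le\rho_t\|w_t\|,\ |\gamma-\gamma_t|\le\rho_t(1+|\gamma_t|)\}.$$

Put $M_t=I-\eta\nabla^2\mathcal L(\theta_t)$ and $\delta_t=\|M_t\|-1$, in the operator norm. We call $t$ *unstable* if $\|\theta_t\|\le t^3$, $\mathcal L$ is $C^2$ near $B_t$, $\delta_t>0$, and

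$$\|I-\eta\nabla^2\mathcal L-M_t\|\le\frac{\delta_t}{8(D+1)}\quad\text{on }B_t.$$

We call $t$ *quiet* if the iterates stay in $B_t$ for the next $\lceil t^{2\kappa}\rceil$ steps. The next lemma adapts the coupling argument of Jin et al. [13].

**Lemma 7** *Almost surely, for every sufficiently large unstable $t$, the iterates leave $B_t$ within $2+\log^2t/\min(\delta_t,1)$ steps.*

**Proof** Condition on $\theta_t$ and on all $\zeta_s$ with $s>t$, and suppose that $t$ is unstable. Split $[1+\delta_t/2,1+\delta_t]$ into $D+1$ open intervals of length $G=\delta_t/(2(D+1))$. One of them, $(\lambda,\lambda+G)$, contains no singular value of $M_t$. Let $\Pi$ be the spectral projection for the singular values at least $\lambda+G$, and fix a unit vector $e$ in its range.

Let $T=\lceil\log^2t/\min(\delta_t,1)\rceil$. Take two values of $\zeta_t$ that differ by $\xi e$, and suppose that both orbits lie in $B_t$ at times $t+1,\dots,t+1+T$. Since $B_t$ is convex, their difference satisfies $d_{s+1}=(M_t+R_s)d_s$ with $\|R_s\|\le G/4$. If $\|\Pi d_s\|\ge\|\Pi^\perp d_s\|$, then

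$$\|\Pi d_{s+1}\|\ge(\lambda+G/2)\|\Pi d_s\|\ge\|\Pi^\perp d_{s+1}\| .$$

By induction, $|\xi|(1+\delta_t/2)^T\le\operatorname{diam}B_t$, so $|\xi|\le Ct^3e^{-(\log^2t)/3}$. By Fubini's theorem, the orbit stays in $B_t$ with conditional probability at most $Ct^{A+3}e^{-(\log^2t)/3}$. These bounds are summable, and the Borel–Cantelli lemma applies. ■

### A.2. Entry into the Stable Set

From now on we fix a run in $\mathcal E$ for which Lemma 7 holds, and consider only large times. Let $Q\subset\Omega$ be a compact set of unit vectors containing $\hat w_t$. The constants $c,C$ may depend on the run but not on time. Put

$$\alpha_t=\frac{\Lambda_t}{\|w_t\|^2},\qquad a_t=\frac{\|\eta\nabla_w\mathcal L(\theta_t)\|}{\|w_t\|},\qquad b_t=\log(1+a_t^2).$$

For $\beta=0$, the effective step size $\alpha_t$ has the sign of $\gamma_t$. Since $\nabla_w\mathcal L\perp w$, we have $\|w_t\|\ge\|w_1\|/2$ and

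$$\log\|w_{t+1}\|^2-\log\|w_t\|^2=b_t+O(t^{-3}). \tag{7}$$

The increments of $\gamma_t$ are bounded. Hence $|\gamma_t|\le Ct$ and $\|w_t\|\le Ct^2$, and (7) gives

$$\sum_{s\le t}b_s\le C\log t. \tag{8}$$

If $\beta>0$, the margins are bounded below on $Q$, so $\gamma_t\asymp t^{1/(1+\beta)}$. In all cases $a_t=|\alpha_t|\|\nabla f_{\gamma_t}(\hat w_t)\|$, and

$$\eta\nabla^2\mathcal L=\begin{pmatrix}\alpha\nabla^2f_\gamma(\hat w)&\xi/\|w\|\\ \xi^\top/\|w\|&\xi_0\end{pmatrix}. \tag{9}$$

For $\beta=0$ we have $\xi=\eta\nabla f(\hat w)$ and $\xi_0=0$. For $\beta>0$ we have $\xi=O(\gamma^{-\beta})$ and $\xi_0=O(\gamma^{-1-\beta})$, and $f_\gamma-f$ is $O(1/\gamma)$ with all its derivatives. Thus, on $B_t$,

$$\eta\nabla^2\mathcal L=\alpha_t\,(H(\hat w_t)\oplus0)+O\big(\rho_t|\alpha_t|+(1+|\gamma_t|)^{-\beta}\|w_t\|^{-1}+t^{-1}\big). \tag{10}$$

By Assumption 2, $H\ne0$ at every critical point of $f$ in $\Omega$.

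***Claim 1.*** *If $\beta=0$, then $\|w_t\|\ge t^{1/20}$ for all large $t$.*

**Proof of Claim 1.** Suppose that this fails for infinitely many $t$. For such $t$, (7) gives $\|w_s\|\le Ct^{1/20}$ for all $s\le t$. Let $T=\lceil t^{1/8}\rceil$. By (8), some window $[s,s+2T]\subset[t/2,t]$ has $\sum a_r^2\le t^{-3/4}$. By Cauchy–Schwarz, the relative change of $w$ over this window is $O(t^{-1/4})$. Pass to a subsequence with $\hat w_s\to p\in Q$.

Suppose first that $\nabla f(p)\ne0$. Throughout the window, $|\alpha_r|\le Ca_r\le Ct^{-3/8}$, so $|\gamma_r|\le Ct^{-3/8+1/10}$. The iterates therefore stay in $B_s$. By (9), $\delta_s\ge c/\|w_s\|$, while the Hessian varies by $o(1/\|w_s\|)$ on $B_s$. So $s$ is unstable. Lemma 7 forces an exit within $Ct^{1/20}\log^2t<T$ steps, a contradiction.

Suppose next that $\nabla f(p)=0$. Then $f(p)\ne0$, so $\gamma$ moves monotonically through the window at speed at least $c$. Hence $|\gamma_{s'}|\ge cT$ for $s'=s$ or $s'=s+T$, and $|\alpha_{s'}|\ge ct^{1/8-1/10}\to\infty$. By (10), $s'$ is unstable with $\delta_{s'}\ge1$. But in $2+\log^2t$ steps $\gamma$ moves by $o(\rho_tT)$, so the iterates stay in $B_{s'}$. This again contradicts Lemma 7. ■

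***Claim 2.*** *$\alpha_t$ does not tend to $0$.*

**Proof of Claim 2.** We follow the norm-growth argument of [1]. Suppose that $\alpha_t\to0$. Then $\|w_t\|\to\infty$, by Claim 1 or because $\Lambda_t\to\infty$. By (9), eventually $\eta\|\nabla^2\mathcal L\|\le1$ on the segment $[\theta_t,\theta_{t+1}]$, and so

$$2\eta\big(\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\big)\le-\|\eta\nabla\mathcal L(\theta_t)\|^2+\|\zeta_t\|^2 .$$

Also $\|w_{t+1}\|^2-\|w_t\|^2\le\|\eta\nabla\mathcal L(\theta_t)\|^2+Ct^{-3}\|w_t\|$. Summing, and using $|\mathcal L(\theta_t)|\le C(1+|\Lambda_t|)$, we obtain $\|w_t\|^2\le C(1+\|w_t\|+|\Lambda_t|)$. Dividing by $\|w_t\|^2$ gives a contradiction. ■

**Lemma 8 (Entry)** *After the sign change of Section 4.1 if necessary, there are $\omega_*\in\mathcal K$, $c_0>0$ and a sequence of times $s\to\infty$ along which $\gamma_s\ge c_0s^{1/10}$ and $\omega_s\to\omega_*$.*

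**Proof** By Claim 2, there is $\bar\alpha>0$ with $|\alpha_t|\ge\bar\alpha$ for arbitrarily large $t$. Fix such a $t$ and let $T=\lceil t^{2\kappa}\rceil$.

Suppose that $r\in[t/2,t]$ and $|\alpha_r|\ge\bar\alpha$. Then $|\gamma_r|\ge ct^{1/10}$, by Claim 1 if $\beta=0$. So $\log|\Lambda|$ changes by $O(t^{-8\kappa})$ on $[r-T,r]$. By (7), if the $b$'s sum to more than $t^{-7\kappa}$ on this window, then $|\alpha_{r-T}|\ge\bar\alpha$ as well. Start at $r=t$ and step backwards as long as this happens. By (8), the process stops after $O(t^{7\kappa}\log t)$ windows, well before $t/2$.

We obtain a window $[s,s+T]$ with $\sum a_r^2\le2t^{-7\kappa}$, $|\alpha_s|\ge\bar\alpha/2$ and $|\gamma_s|\ge c_0s^{1/10}$. Since $\sum a_r=O(t^{-5\kappa/2})=o(\rho_s)$, the time $s$ is quiet.

Pass to a subsequence on which $\gamma_s$ has constant sign, which we take to be positive, and on which $\hat w_s\to p$ and $\alpha_s\to\alpha\in(0,\infty]$. Since $a_s\to0$, the point $p$ is critical. If $\alpha=\infty$, or if $\|I-\alpha H(p)\|>1$, then by (10) the time $s$ is unstable with $\delta_s\ge c$. By Lemma 7 it cannot then be quiet. Therefore $\alpha<\infty$ and $0\preceq\alpha H(p)\preceq2I$, which means that $\omega_s\to p/\sqrt\alpha\in\mathcal K$. ■

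### A.3. An Energy Inequality near the Stable Set

We work in a small neighborhood of a compact subset of $\Gamma$, with $\gamma_t$ large. Let $\pi=\pi(\omega)$ be the nearest point of $\Gamma$ and $u=\omega-\pi$. Since $\Gamma$ is a cone, both are homogeneous of degree one in $\omega$.

By Assumption 2, $\nabla f_\gamma$ vanishes on $\Gamma$: when the margins are equal, it is a multiple of $\nabla f$. In this neighborhood we therefore have

$$a_t^2\asymp b_t\asymp\|u_t\|^2,\qquad \gamma_{t+1}-\gamma_t\asymp\gamma_t^{-\beta},\qquad c/t\le\Delta_t\le C/\gamma_t. \tag{11}$$

For $p\in\mathcal K$ near $\omega$, define

$$E(\omega,p)=2\|\pi-p\|^2+\|u\|^2+\tfrac12\nabla^3f(\pi)[u,u,u].$$

This is comparable to $\|\omega-p\|^2$. The next lemma rests on the third-order expansion used in [9, 16].

**Lemma 9** *Let $\mathcal K_0\subset\mathcal K$ be compact. There is $r_0>0$ such that, if $p\in\mathcal K_0$, $\|\omega_t-p\|\le r_0$ and $\gamma_t$ is large, then*

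$$E(\omega_{t+1},p)\le E(\omega_t,p)-4\Delta_t\langle\pi_t-p,\pi_t\rangle+C\|u_t\|^2\big(E(\omega_t,p)+\gamma_t^{-1}\big)+C\Delta_t^2 .$$

*Moreover, $\|\pi_{t+1}-\pi_t\|\le C(\|u_t\|^2+\Delta_t)$.*

**Proof** Drop the index $t$ and put $\delta=\|\omega-p\|\ge\|u\|$. First consider $\omega^+=\omega-\nabla f(\omega)$. Let $J=\frac12\nabla^3f(\pi)[u,u,\cdot\,]$, and let $P_T,P_N$ be the tangent and normal projections at $\pi$. Then $\nabla f(\omega)=H(\pi)u+J+O(\|u\|^3)$. The vector $(I-H(\pi))u$ is normal at $\pi$, so

$$\pi^+=\pi-P_TJ+O(\|u\|^3),\qquad u^+=(I-H(\pi))u-P_NJ+O(\|u\|^3). \tag{12}$$

Let $d=(2I-H(\pi))u$, so that $u^+=-u+d+O(\|u\|^2)$. Let $R=\langle J,u\rangle$ be the cubic term of $E$. Up to errors $O(\|d\|\|u\|^2+\|u\|^4)$,

$$\|u^+\|^2-\|u\|^2=-2\langle d,u\rangle+\|d\|^2+2R,\qquad R^+-R=-2R .$$

Since $P_N(\pi-p)=O(\delta^2)$, we also have

$$2\|\pi^+-p\|^2-2\|\pi-p\|^2=-4\langle J,\pi-p\rangle+O(\delta^2\|u\|^2)=-2\langle(H(\pi)-H(p))u,u\rangle+O(\delta^2\|u\|^2).$$

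Put $S=2I-H(p)\succeq0$, so that $d=Su+O(\delta\|u\|)$. Adding the three identities and using $2S-S^2=H(p)S$ gives

$$E(\omega^+,p)-E(\omega,p)\le-\langle H(p)Su,u\rangle+C\delta\|u\|\|Su\|+C\delta^2\|u\|^2 .$$

Let $u'$ be the projection of $u$ onto the normal space at $p$, so that $\|u-u'\|\le C\delta\|u\|$. On that space the eigenvalues of $H(p)$ lie in $[c,2]$. Hence $\langle H(p)Su,u\rangle\ge c\|Su'\|^2$, and Young's inequality gives

$$E(\omega^+,p)-E(\omega,p)\le C\delta^2\|u\|^2 .$$

It remains to account for the other terms of (2).

- The gradient of $f_\gamma-f$ vanishes on $\Gamma$, so its Hessian at $\pi$ has range in the normal space. Replacing $f$ by $f_\gamma$ therefore changes $u^+$ by $O(\|u\|/\gamma)$, and changes $\pi^+$ and $E$ by $O(\|u\|^2/\gamma)$.
- Multiplication by $e^{-\Delta}$ changes $E$ by $-4\Delta\langle\pi-p,\pi\rangle+O(\Delta^2+\Delta\|u\|^2)$.
- The perturbation changes $E$ by $O(t^{-3})=O(\Delta^2)$.

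Together with (11), these estimates prove both assertions. ■

### A.4. Asymptotic Behavior

**The geometry of $\mathcal K$.** Differentiating $H(cp)=H(p)/c^2$ shows that, whenever $H(p)Z=2Z$,

$$\big\langle\nabla\langle H(p),Z\rangle,\,p\big\rangle=-4\operatorname{tr}Z. \tag{13}$$

Since $p\in T_p\Gamma$, no such $Z\succeq0$ other than $0$ makes $\nabla\langle H(p),Z\rangle$ normal to $\Gamma$. This is the basic constraint qualification for $\mathcal K$, which is locally the preimage of a closed convex cone under a smooth map.

Such a set is Clarke regular and prox-regular, and its normal cone is given by the multiplier rule [20, Theorem 6.14 and Proposition 13.32]. In particular, (4) says exactly that $-w\in N_{\mathcal K}(w)$. For $p$ in a compact subset of $\mathcal K$, prox-regularity gives

$$\langle\nu,p'-p\rangle\le C\|\nu\|\|p'-p\|^2\qquad(\nu\in N_{\mathcal K}(p),\ p'\in\mathcal K). \tag{14}$$

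On a locally compact Clarke regular set, the projection of a continuous vector field onto the tangent cone has an absolutely continuous local solution from every point [8]. For the field $-p$, we call such a solution an *arc*. With $V(p)=\frac12\|p\|^2$, Moreau's decomposition gives, almost everywhere along an arc,

$$\dot p=-p-\nu,\quad \nu\in N_{\mathcal K}(p),\quad \|\dot p\|^2+\|\nu\|^2=\|p\|^2,\quad \dot V=-\|\dot p\|^2=-\operatorname{dist}(-p,N_{\mathcal K}(p))^2 .$$

This is a projected flow of the kind proposed in [7, 9].

Choose $r\in(0,1)$ such that the closed $4r$-neighborhood of $Q$ lies in $\Omega$, and set

$$\mathcal K_0=\{p\in\mathcal K:\|p\|\le\|\omega_*\|+1,\ \operatorname{dist}(\hat p,Q)\le3r\}.$$

This set is compact, because $H\ne0$ on $\Gamma$. Along an arc the norm does not increase, and the direction moves at speed at most $1$. So an arc starting in $\mathcal K_0$ with $\operatorname{dist}(\hat p,Q)\le r$ exists and stays in $\mathcal K_0$ for time $2r$.

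**Lemma 10** *Let $t_0$ be large, with $\gamma_{t_0}\ge c_0t_0^{1/10}$. Let $p$ be an arc starting in $\mathcal K_0$ at time $\tau_{t_0}$, with $e=\|\omega_{t_0}-p(\tau_{t_0})\|$ small. Then there is $t_1$ with $\tau_{t_1}-\tau_{t_0}\in[r/2,r]$ such that*

$$\max_{t_0\le t\le t_1}\|\omega_t-p(\tau_t)\|\le C(e+t_0^{-\kappa/2}),\qquad \operatorname{dist}(\omega_{t_1},\mathcal K)\le Ct_1^{-\kappa},\qquad \gamma_{t_1}\ge c_0t_1^{1/10}.$$

**Proof** Let $t'$ be the first time at which $\|\omega_t-p(\tau_t)\|>r_0$ or $\tau_t-\tau_{t_0}>r$. By (11), $t'\le Ct_0$, the bound $\gamma_t\ge c_0t^{1/10}$ persists up to $t'$, and $\Delta_t\le Ct_0^{-10\kappa}$. All sums below run over $[t_0,t')$. By (7),

$$\sum b_t=\log\frac{\|\omega_{t'}\|^2}{\|\omega_{t_0}\|^2}+2\sum\Delta_t+o(1),\qquad\text{so}\qquad\sum\|u_t\|^2\le C. \tag{15}$$

Let $\chi_t=(\lambda_{\max}(H(\pi_t))-2)_+$. Since $\sqrt{1+\chi_t/2}\,\pi_t\in\mathcal K$, we have $\operatorname{dist}(\pi_t,\mathcal K)\le C\chi_t$.

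Suppose that $t$ is quiet. Then $\|u_t\|\le Ca_t\le C\rho_t$, and (10) gives $\eta\nabla^2\mathcal L=H(\pi_t)\oplus0+O(\rho_t)$ on $B_t$. If $\chi_t$ exceeded a large multiple of $\rho_t$, then $t$ would be unstable with $\delta_t\ge\rho_t$. Lemma 7 would force an exit within $2+t^\kappa\log^2t$ steps, which is impossible at a quiet time. Thus

$$\|u_t\|+\chi_t\le C\rho_t\quad\text{at quiet times}. \tag{16}$$

Now suppose that $t$ is not quiet, and that its window of $\lceil t^{2\kappa}\rceil$ steps ends before $t'$. The relative change of $\gamma$ on the window is $o(\rho_t)$, so the $a$'s sum to at least $c\rho_t$ there. Their squares then sum to at least $ct_0^{-4\kappa}$. Each index lies in $O(t_0^{2\kappa})$ windows, so by (15) there are $O(t_0^{6\kappa})$ such times. Only $O(t_0^{2\kappa})$ further windows reach $t'$. Therefore

$$\sum_{t\text{ not quiet}}\Delta_t\le Ct_0^{-4\kappa},\qquad \sum\Delta_t\chi_t\le Ct_0^{-\kappa}. \tag{17}$$

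Put $E_t=E(\omega_t,p(\tau_t))$. Moving the second argument of $E(\omega_{t+1},\cdot)$ from $p(\tau_t)$ to $p(\tau_{t+1})$ changes it by $4\int_{\tau_t}^{\tau_{t+1}}\langle\pi_{t+1}-p,\,p+\nu\rangle\,d\tau$. By (14) and the bound on $\|\pi_{t+1}-\pi_t\|$, this is at most

$$4\Delta_t\langle\pi_t-p(\tau_t),\,p(\tau_t)\rangle+C\Delta_t(E_t+\chi_t+\Delta_t).$$

We add this to Lemma 9. The two inner products sum to $-4\Delta_t\|\pi_t-p(\tau_t)\|^2\le0$, so

$$E_{t+1}\le(1+C\|u_t\|^2+C\Delta_t)E_t+C\Delta_t(\chi_t+\Delta_t)+C\|u_t\|^2/\gamma_t .$$

By (15), (17) and Grönwall's inequality, $E_t\le C(e^2+t_0^{-\kappa})$ for $t\le t'$. The distance therefore never exceeds $r_0$, and $\tau_{t'}-\tau_{t_0}>r$. By (17), some quiet $t_1$ has $\tau_{t_1}-\tau_{t_0}\in[r/2,r]$, and (16) applies to it. ■

**Proof of Theorem 3.** Take $t_0$ far along the sequence of Lemma 8, and start an arc at $\omega_*$. Apply Lemma 10 repeatedly, starting arc $j\ge1$ at a point of $\mathcal K$ nearest to $\omega_{t_j}$.

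The scale $\gamma_{t_j}$ grows at least geometrically in $j$, and $t_j\ge c\gamma_{t_j}$. So for $j\ge1$, the error on arc $j$ and the jump to the next arc are at most $C\gamma_{t_0}^{-\kappa/2}e^{-cj}$. For large $t_0$, all the jumps sum to less than $1$. Since the norm does not increase along arcs, every starting point lies in $\mathcal K_0$, and the construction continues forever.

Let $V_j$ be the initial value of $V$ on arc $j$, and let $l_j^2=\int\|\dot p\|^2$ over that arc. With $e_j=Ce^{-cj}$ for suitable constants, $|V_{j+1}-V_j+l_j^2|\le e_j^2$. Hence $V_j$ has a limit $V_\infty$, and

$$\sum_{i>j}l_i^2\le V_{j+1}-V_\infty+Ce_j^2. \tag{18}$$

We now use the Łojasiewicz inequality of [4, Theorem 3.1]. It states that a subanalytic function $G$, continuous on its closed domain, satisfies $|G-G(a)|^\vartheta\le C\operatorname{dist}(0,\partial G)$ near each critical point $a$, for some $\vartheta<1$. Near other points the inequality is trivial. Since $\mathcal K$ is semianalytic in $\Omega$, it applies locally to $V$ restricted to $\mathcal K$. By compactness, there is $\vartheta\in[1/2,1)$ with

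$$|V(p)-V_\infty|^\vartheta\le C\operatorname{dist}(-p,N_{\mathcal K}(p))$$

for all $p\in\mathcal K_0$ with $V(p)$ close to $V_\infty$.

Some point of arc $j$ has $\operatorname{dist}(-p,N_{\mathcal K}(p))\le Cl_j$. Hence $V_{j+1}-V_\infty\le Cl_j^{1/\vartheta}+e_j^2$ for large $j$. Put $\tilde l_j=l_j+e_j$ and $S_j=\sum_{i\ge j}\tilde l_i^2$. By (18), $S_j\le C\tilde l_j^{1/\vartheta}$, so

$$\tilde l_j\le C\,\frac{S_j-S_{j+1}}{S_j^\vartheta}\le C'\big(S_j^{1-\vartheta}-S_{j+1}^{1-\vartheta}\big).$$

Thus $\sum l_j<\infty$. Arc $j$ has length at most $l_j$, and the jumps are summable. So the arcs converge to a point $\bar w\in\mathcal K_0$, and $\omega_t\to\bar w$. The normal cone has closed graph and $l_j\to0$, so $-\bar w\in N_{\mathcal K}(\bar w)$. This is the KKT condition.

The remaining assertions follow from this convergence. First,

$$\gamma_{t+1}^{1+\beta}-\gamma_t^{1+\beta}\to(1-\beta^2)\,\eta\,|f(\bar w)|,$$

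which gives the growth of $\gamma_t$ and of the loss. Second, pairing (4) with $\bar w$ and using (13) gives $\|\bar w\|^2=4\operatorname{tr}Z$. So $Z\ne0$ and $\lambda_{\max}(H(\bar w))=2$, and (10) gives the limit of the sharpness. Finally, (7) holds for each block $B$ with $\bar w^B\ne0$. Its summand is $(1+o(1))\angle(w_t^B,w_{t+1}^B)^2+O(t^{-3})$, while $\log\|w_t^B\|^2=q\log t+O(1)$. This proves (5). ■

The repeated use of Lemma 10 needs $\mathcal E$ only to keep the directions in $Q$. Near a strict local minimizer of (3) this is automatic, since the norm does not increase along arcs and the jumps have a small sum. Moreover, the probability that Lemma 7 fails after time $t$ tends to $0$ uniformly in $\theta_t$. So if $\omega_t$ is sufficiently close to such a minimizer and $\gamma_t\asymp t^{1/(1+\beta)}$, the conditional probability of $\mathcal E$ tends to $1$ as $t\to\infty$.

## Appendix B. Proof of Results in Sections 4.2 and 4.3

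### B.1. Critical Points

Write $\mathbb E$ for the average over the training set.

**Lemma 11** *Let $\sigma$ satisfy (6), and let $r\in\mathbb R^n$ be nonzero with mean $0$. If $z$ is a critical point of $\mathbb E[r\sigma(z)]$ on $\mathbb S$, then $z_i$ is a strictly monotone function of $r_i$. In particular, $\mathbb E[r\sigma(z)]$ is positive if this function is increasing, and negative otherwise.*

**Proof** The Lagrange condition is $r_i\sigma'(z_i)=\lambda z_i+\lambda'$. Since $r$ takes both signs, $\lambda\ne0$. So $r_i=\lambda(z_i-z_0)/\sigma'(z_i)$ for some number $z_0$. The condition $\mathbb Er=0$ gives $z_0=\mathbb E[z/\sigma'(z)]/\mathbb E[1/\sigma'(z)]$.

Since $1/\sigma'\in[1/3,1]$, the vector $1/\sigma'(z)$ has standard deviation at most $1/3$ and mean at least $1/3$. Hence $|z_0|\le1$. By (6), $\sigma'(z)-(z-z_0)\sigma''(z)>0$, so $(z-z_0)/\sigma'(z)$ is strictly increasing in $z$. The last assertion is Chebyshev's sum inequality. ■

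For $r=y$, the only critical points are $z=sy$ with $s=\pm1$. The critical values are $s\bar m$, where $\bar m=(\sigma(1)-\sigma(-1))/2$. The Hessian on $\mathbb S$ at these points is

$$\dot z\mapsto\mathbb E\Big[\Big(y\,\sigma''(sy)-s\,\frac{\sigma'(1)+\sigma'(-1)}2\Big)\dot z^2\Big]. \tag{19}$$

By (6), $-s$ times this form is at least $\frac12\mathbb E[\dot z^2]$.

We now verify Assumption 2 for the networks of Section 4.2; Assumption 1 holds by construction. On $\Omega$ the map $w\mapsto(z_1,\dots,z_k,\hat v)$ is a submersion, so it suffices to study $f$ in these variables. Put $r=ym^{-\beta}-\mathbb E[ym^{-\beta}]$, with $r=y$ when $\beta=0$. Then $r\ne0$, and

$$-df=\sum_j\hat v_j\,\mathbb E[r\sigma'(z_j)\,dz_j]+\sum_j\mathbb E[r\sigma(z_j)]\,d\hat v_j .$$

At a critical point, $\mathbb E[r\sigma(z_j)]=\nu\hat v_j$ for all $j$, where $\nu=\mathbb E[r\phi]=-(1-\beta)f$. Lemma 11 applies to every $j$ with $\hat v_j\ne0$. In particular, $\nu\ne0$, so $f\ne0$.

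If $\beta>0$, then $\nu>0$. Each term $\hat v_j\sigma(z_j)$ with $\hat v_j\neq0$ is then strictly increasing in $r$, and so is $\phi$. Within each class, however, the definition of $r$ makes it a decreasing function of $\phi$. Hence $r$ is constant on each class. So for every $\beta$, the vector $r$ is a positive multiple of $y$, and $z_j=s_jy$ whenever $\hat v_j\ne0$. There are two cases.

- **Some $\hat v_j$ vanishes.** Then $\mathbb E[r\sigma(z_j)]=0$, so by Lemma 11 this expression has a nonzero derivative in $z_j$. The Hessian of $f$ thus has a zero $(z_j,z_j)$ block and a nonzero $(z_j,\hat v_j)$ block. It is indefinite.
- **No $\hat v_j$ vanishes.** Then $\hat v=\operatorname{sgn}(\nu)\,s/\sqrt k$. Suppose that $\nu>0$. All margins equal $\sqrt k\,\bar m$, and by (19) the mean margin $\mathbb Em=\sum_j\hat v_j\mathbb E[y\sigma(z_j)]$ has a nondegenerate maximum. Jensen's inequality gives $f\ge-(\mathbb Em)^{1-\beta}/(1-\beta)$, with equality at this point. So $f$ has a nondegenerate minimum. The case $\nu<0$ occurs only for $\beta=0$. It gives a nondegenerate maximum, by the symmetry $v\mapsto-v$.

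Thus $\Gamma$ is the set stated in Theorem 4. It is the preimage of finitely many nondegenerate minima under a submersion, so Assumption 2 holds.

For the ReLU, $-s$ times (19) equals $\frac12\mathbb E[\dot z^2]$. The same points are therefore nondegenerate minima, and hence isolated critical points. This gives Assumption 2 on the preimage of a small neighborhood of them.

### B.2. Deep Networks

**Proof of Theorem 4.** On $\Gamma$ we have $\Sigma_W=0$ and $\mu_+-\mu_-=2\bar ms$. Since $\omega_t\to\bar w\in\Gamma$, NC1 and NC3 follow.

For the rate, $\operatorname{tr}\Sigma_W(w_t)\le C\|u_t\|^2\le Cb_t$, so (8) gives the upper bound. For the lower bound, note that the derivative of $f_\gamma$ in $z_1\in\mathbb S$ vanishes whenever $z_j=s_jy$ for all $j$, whatever the value of $v$. Indeed, the back-propagated vector is then constant on each class, so it lies in the span of $\mathbf 1$ and $y$. Near $\bar w$ we therefore have

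$$\|\nabla_{w^{(1)}}f_\gamma\|^2\le C\sum_j\mathbb E(z_j-s_jy)^2\le2C\sum_j\big(1-\mathbb E[yz_j]^2\big)\le2C\operatorname{tr}\Sigma_W .$$

The last step holds because $1-\mathbb E[yz_j]^2$ is the within-class variance of $z_j$, and $\sigma'\ge1$. The lower bound now follows from (5) for the block $w^{(1)}$.

The same vanishing shows that $H(\bar w)$ has no entries coupling $v$ to the hidden weights. Its $v$-block is a multiple of $I-\hat v\hat v^\top$. For a block $B$, with coordinate projection $P_B$, the vector $P_B\bar w$ is tangent to $\Gamma$. Pairing (4) with it, as in (13), gives $\|\bar w^B\|^2=4\operatorname{tr}(P_BZ)$. Applied to $v$ and to $w^{(1)}$, this shows that both diagonal blocks of $H(\bar w)$ have the eigenvalue $2$. Its multiplicity is therefore at least $(k-1)+1$.

Finally, let $\beta=0$. At $\bar w$, the batch variance of neuron $j$ is $\varsigma^2=\langle\bar w^{(j)},\Sigma_B'\bar w^{(j)}\rangle\le\|\bar w^{(j)}\|^2\operatorname{tr}\Sigma'_B$. A variation $\dot w$ of $w^{(j)}$ gives $\mathbb E[\dot z_j^2]=\langle\dot w,\Sigma_W'\dot w\rangle/\varsigma^2$. By (19), the corresponding block of $H(\bar w)$ dominates $\Sigma'_W/(2\sqrt k\,\varsigma^2)$. The last item now follows from $H(\bar w)\preceq2I$. ■

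### B.3. Two-Layer Networks

**Proof of Theorem 5.** Under linear loss the neurons evolve separately. Each follows (1) with $f=-\mathbb E[y\sigma(z(w))]$ and $\Omega=\{Pw\ne0\}$. By affine independence, $w\mapsto z$ is a submersion on $\Omega$. Lemma 11 and (19) therefore give Assumption 2.

The gradient lies in the range of $P$ and is orthogonal to $Pw$. Hence $\|Pw_t\|\ge\|Pw_1\|/2$, while $(I-P)w_t$ stays bounded. So $\mathcal E$ always holds.

For the final sign $s$ of the output weight, $\Gamma=\{w:Pw=csw^*,\ c>0\}$. On this set $H$ depends only on $c$ and is proportional to $c^{-2}$. Thus $\mathcal K=\{w:Pw=csw^*,\ c\ge c_s\}$ for some $c_s>0$. This set is convex, and the only KKT point of (3) is $c_ssw^*$. Theorem 3 now gives the stated limits and the sum of squared angles. NC1, NC3 and the rate follow as in Appendix B.2. ■

## Appendix C. Proof of Results in Section 5

**Proof of Theorem 6.** Suppose that $\hat w_t\to p\in\Gamma$. Then $a_t\to0$, and $\gamma_t\asymp t^{1/(1+\beta)}$ because $f(p)<0$. We proceed in three steps.

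*Step 1: $\alpha_t$ converges in $(0,\infty]$.* By (7), $\log\alpha_{t+1}-\log\alpha_t=2\Delta_t-b_t\to0$. Suppose that $\alpha_t$ has no limit. Then it crosses some compact interval $I\subset(0,\infty)$ downwards infinitely often. We may choose $I$ to avoid $2/\lambda$ for every positive eigenvalue $\lambda$ of $H(p)$. Each crossing requires $\sum b_t\ge c$.

While $\alpha_t\in I$, (12) gives $u_{t+1}=(\mathrm{Id}-\alpha_tH(p))u_t+o(\|u_t\|)$, and the component of $u_t$ in $\ker H(p)$ is $o(\|u_t\|)$. Let $\Pi_+$ and $\Pi_-$ project onto the eigenspaces with $\alpha\lambda>2$ and with $0<\alpha\lambda<2$, for $\alpha\in I$. At each step, $\|\Pi_+u_t\|^2-\|\Pi_-u_t\|^2$ increases by at least $c\|u_t\|^2$. Over a crossing we therefore have $\sum b_t\le C\max\|u_t\|^2\to0$, a contradiction.

The limit is not $0$, by the proof of Claim 2. That proof needs no perturbation once $\Lambda_t\to\infty$.

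*Step 2: unstable limits come from a null set.* Take a unit vector $p_0\in\Gamma$, let $\lambda_1=\lambda_{\max}(H(p_0))$, and take $0\le\nu_0<\lambda_1/2$. Put

$$U_r=\{\theta:\|\hat w-p_0\|\le r,\ |1/\alpha-\nu_0|\le r,\ \gamma\ge1/r\},\qquad M=(H(p_0)\oplus0)-\nu_0\,\mathrm{Id}.$$

By (9), $\eta\nabla^2\mathcal L-\mathrm{Id}=\alpha(M+o(1))$ on $U_r$ as $r\to0$. The eigenvalue $\lambda_1-\nu_0$ of $M$ exceeds $\nu_0$ and the modulus of every other eigenvalue. Let $\Pi$ project onto its eigenspace.

Suppose that $\theta,\theta'\in U_r$ and that $d=\theta-\theta'$ satisfies $\|\Pi^\perp d\|\le\|\Pi d\|$. Since $\Pi$ annihilates $p_0$ and the $\gamma$-axis, $\|d\|\le2r(\|w\|+\|w'\|)$. Also $\|w\|\le C\gamma$ on $U_r$. So the segment between $\theta$ and $\theta'$ lies in $U_{Cr}$. For small $r$, as in Lemma 7, a GD step preserves the cone condition and multiplies $\|\Pi d\|$ by at least $1+c$.

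Orbits in $U_r$ grow at most linearly. So the set of points whose orbit stays in $U_r$ meets each line parallel to a fixed vector in the range of $\Pi$ at most once. It is therefore null. By the Lindelöf property, countably many such sets $U_r$ suffice to eventually contain every run with $\lim\alpha_t>2/\lambda_{\max}(H(p))$.

It remains to see that preimages of null sets under the GD map are null. The loss is analytic on an open set of full measure whose components are invariant under positive scaling of $w$ and of $\gamma$. On each component, the Hessian becomes small if we first take $|\gamma|$ large and then $\|w\|$ large. So the analytic function $\det(\mathrm{Id}-\eta\nabla^2\mathcal L)$ vanishes only on a null set, and the GD map is a local diffeomorphism almost everywhere.

*Step 3: stable limits are KKT points.* By Steps 1 and 2, outside a null set $\omega_t\to\bar w\in\mathcal K$. By (7) and (11), $\sum_{s\le t}\|u_s\|^2\le C\tau_t$, where the sum starts at a late time. Fix $p'\in\mathcal K$ near $\bar w$. We sum Lemma 9 with this fixed comparison point and divide by $\tau_t\to\infty$. This gives

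$$\langle-\bar w,\,p'-\bar w\rangle\le C\|p'-\bar w\|^2,$$

with $C$ independent of $p'$. Hence $-\bar w\in N_{\mathcal K}(\bar w)$. The remaining conclusions follow as at the end of the proof of Theorem 3. ■
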